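# HOW FAR CAN TAXES AND SUBSIDIES GO? AN EXACT BOUND FOR GROUP QUOTAS IN JOB MATCHING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Under quasi-linearity and gross substitutes, per-head taxes/subsidies can induce hospitals to obey floors and ceilings on their total hires (Yokote 2020). We determine how much of this result survives when quotas concern one of two groups of doctors. Each hospital $h$ has $u_h$ places for a protected group, fewer than half of its minimum size, and doctors of both groups are plentiful. The transfer to a hospital may be any function of the numbers it hires from the two groups. We prove that the number of places the government can be sure to fill in equilibrium, without exceeding a quota, is exactly

$$\max\Big\{\max_h u_h,\ \Big\lceil \tfrac12\sum_h u_h\Big\rceil\Big\}.$$

Linear taxes/subsidies attain this number in every market, and we construct a market in which no such transfer policy does better. Similarly, if $m$ hospitals have sizes between two and a given bound and doctors are plentiful, the number that can always be induced to employ both groups is exactly $\lceil m/2\rceil$. The guarantees follow from a multiplier theorem for two valuated matroids, which extends the rainbow theorems of Drisko and of Kotlar and Ziv.

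**Keywords:** Job matching, taxation, group quotas, discrete convex analysis.

**JEL Classification Numbers:** C61, C78, D47, H21.

## 1. INTRODUCTION

A government that intervenes in a job market often cares about who is hired as well as how many. Two typical goals are the following:

- It wants to find jobs for a group of workers, such as refugees or trainees, without concentrating too many of them at one employer.
- It wants every employer to hire some members of a group, such as people with disabilities. Japan's subsidy for this purpose is one of the motivating examples of Yokote (2020).

Building on Kojima et al. (2019), Yokote (2020) establishes and characterizes optimal taxes/subsidies for floors and ceilings on each hospital's *total* hires. In particular, if hospital $h$ has $u_h$ places and there are enough doctors, taxes/subsidies can fill all $\sum_h u_h$ places. We ask how far this conclusion extends to places meant for a particular group. The answer is that half of them can be guaranteed and no more, unless a single hospital holds more than half.

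We keep the assumptions of quasi-linear utilities, gross substitutes, and a government that knows all valuations. We give the government more instruments: its transfer to a hospital may be an arbitrary hospital-specific function of the numbers of protected and ordinary doctors hired. This covers nonlinear subsidies, fines and compulsory quotas. We call such policies *anonymous*. They cannot depend on the identities or salaries of individual doctors.

Our first step is mathematical. Yokote's discrete saddle-point theorem concerns one M$^\natural$-concave function and a hierarchy of constraints. Group quotas lead to two such functions, one for each side of the market, together with the quota constraints. We prove that, under a richness condition, multipliers can still select a solution that respects the quotas, provided that there are $2n-1$ places for the $n$ units to be placed (Theorem 1).

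We then turn to job matching with enough doctors of both groups. Theorem 2 gives the exact worst-case number of places that can be filled, for every quota vector in which each quota is less than half of the hospital's floor. Its lower-bound construction is a single market that defeats all anonymous policies at once. Theorem 3 treats the second goal above, for hospitals whose sizes lie between two and a given bound. Half of the hospitals, rounded up, can always be induced to employ both groups, and in some market no more can.

The closest economic work, apart from Yokote (2020), is that of Kojima et al. (2020, 2024). They characterize the constraints and the transfer policies that preserve the substitutes condition. Jalota et al. (2022) show that equilibria can fail to exist under distributional constraints, and give sufficient conditions for existence when preferences are additive. Those results concern the effect of a given constraint or policy. We let the government choose its policy after seeing the market and ask which hiring numbers it can reach. With divisible goods, taxes/subsidies implement linear constraints exactly (Peysakhovich et al. 2022). Our results show that indivisibility can cost a constant fraction of the target, however large the quotas are.

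The number $2n-1$ comes from the literature on rainbow matchings. Drisko (1998) proved that $2n-1$ perfect matchings of $K_{n,n}$ have a rainbow perfect matching. Kotlar and Ziv (2015) extended this to the intersection of two matroids; see Aharoni et al. (2019), Briggs and Kim (2019) and Berger and McGinnis (2025) for further extensions. These theorems produce a feasible solution. We need one that also maximizes a given objective after prices are attached to the constraints. Our proof adapts a scheme used for fair division by Igarashi and Meunier (2025): apply the Knaster–Kuratowski–Mazurkiewicz (KKM) lemma to a family of perturbed objectives, and then count coordinates on a low-dimensional optimal face.

Section 2 states the multiplier theorem, and Section 3 gives the model and the main theorems. Section 4 concludes. The proofs are collected in Section 5.

## 2. MATHEMATICAL PRELIMINARY: A MULTIPLIER THEOREM FOR TWO FUNCTIONS

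For a finite set $K$, a vector $x\in\mathbb R^K$ and $A\subseteq K$, write $x(A)=\sum_{k\in A}x_k$. The $k$-th unit vector is $\mathbb 1^k$. For $f:\mathbb Z^K\to\mathbb R\cup\{-\infty\}$, let $\operatorname{dom}f=\{x:f(x)>-\infty\}$.

A function $f$ with nonempty domain is **M$^\natural$-concave** (Murota 2003) if, whenever $x,x'\in\operatorname{dom}f$ and $x_k>x'_k$, the inequality

$$f(x)+f(x')\le f(x-\mathbb 1^k+z)+f(x'+\mathbb 1^k-z)$$

holds for $z=0$ or for some $z=\mathbb 1^\ell$ with $x_\ell<x'_\ell$. It is a **valuated matroid** if, in addition, $\operatorname{dom}f\subseteq\{0,1\}^K$ and $x(K)$ is constant on $\operatorname{dom}f$.

Partition $K$ into $K_0,K_1,\dots,K_q$, where $K_0$ may be empty and carries no quota. Put $K_+=K\setminus K_0$ and

$$y(x)=(x(K_1),\dots,x(K_q)).$$

**Theorem 1 (Multiplier Theorem for Two Valuated Matroids).** *Let $f_1,f_2$ be valuated matroids on $K$, and let $X=\operatorname{dom}f_1\cap\operatorname{dom}f_2$. Let $n\ge1$ be an integer and $u\in\mathbb Z_+^q$. Suppose that*

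*(a) $x(K_+)=n$ for all $x\in\operatorname{dom}f_1$;*

*(b) every $z\in\mathbb Z_+^q$ with $\sum_jz_j=n$ and $z_j\le u_j+1$ for all $j$ lies in the convex hull of $y(X)$; and*

*(c) $\sum_j u_j\ge 2n-1$.*

*Then there exist $\lambda\in\mathbb R_+^q$ and $x^*\in X$ such that $y(x^*)\le u$ and $x^*$ maximizes*

$$f_1(x)+f_2(x)+\lambda\cdot y(x)$$

*over all $x\in\mathbb Z^K$.*

*Proof.* See Section 5.1. □

**Remark 1.** Take $2n-1$ common independent sets of size $n$ in two matroids. Make them disjoint by introducing parallel elements, call them $K_1,\dots,K_{2n-1}$, and truncate both matroids to rank $n$. Let $f_i$ be zero on the bases of the $i$-th matroid, and let every $u_j$ be $1$. Condition (b) holds because $y(X)$ contains each $n\mathbb 1^j$. The conclusion $y(x^*)\le u$ is then the theorem of Kotlar and Ziv (2015). The new content of Theorem 1 is that the solution can be supported by multipliers, whatever the valuations. ■

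## 3. GROUP QUOTAS IN A JOB-MATCHING MODEL

We add a partition of the doctors into two groups to the model in Yokote (2020).

### 3.1. Underlying Framework

There are a finite set $D$ of doctors and a set $H$ of $m$ hospitals. The doctors are divided into **ordinary** doctors $D_0$ and **protected** doctors $D_1$. A **matching** is a map $\mu:D\to H\cup\{h_0\}$, where $h_0$ means unemployment. The set hired by $h$ is denoted $\mu(h)$, and

$$y_{h,\tau}(\mu)=|\mu(h)\cap D_\tau|\qquad(h\in H,\ \tau\in\{0,1\}).$$

A **market** consists of valuations $v_d:H\cup\{h_0\}\to\mathbb Z$ and revenue functions $v_h:2^D\to\mathbb Z$. Each $v_h$ is monotone and satisfies the gross substitutes condition of Kelso and Crawford (1982). By Fujishige and Yang (2003), this condition is equivalent to M$^\natural$-concavity of $v_h$ as a function on $\{0,1\}^D$. Welfare is

$$\mathbf V(\mu)=\sum_{d\in D}v_d(\mu(d))+\sum_{h\in H}v_h(\mu(h)).$$

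Each hospital has an integer **floor** $\underline\delta_h$, an integer **ceiling** $\bar\delta_h\ge\underline\delta_h$, and a **quota** $u_h\in\mathbb Z_+$. A matching obeys the **interval constraints** if $\underline\delta_h\le|\mu(h)|\le\bar\delta_h$ for all $h$. It is **feasible** if, in addition, $y_{h,1}(\mu)\le u_h$ for all $h$.

### 3.2. Equilibrium, Anonymous Policy, and Implementable Matching

An **anonymous policy** $T$ consists of a function $T_h:\mathbb Z_+^2\to\mathbb R\cup\{-\infty\}$ for each hospital. The value $-\infty$ represents a prohibition. The policy is **linear** if $T_h(z_0,z_1)=t_{h,0}z_0+t_{h,1}z_1$ for real rates $t_{h,\tau}$. Yokote's policies are linear with $t_{h,0}=t_{h,1}$.

Given salaries $s\in\mathbb R^{D\times H}$, with $s_{(d,h_0)}=0$, the triple $(\mu,s,T)$ is a **competitive equilibrium** if

(i) for each $d$, the choice $\mu(d)$ maximizes $v_d(h)+s_{(d,h)}$ over $H\cup\{h_0\}$; and

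(ii) for each $h$, the set $\mu(h)$ attains a finite maximum, over $A\subseteq D$, of

$$v_h(A)+T_h(|A\cap D_0|,|A\cap D_1|)-\sum_{d\in A}s_{(d,h)}.$$

In this case $T$ **implements** $\mu$. A matching is **implementable** if some anonymous policy implements it. The government is thus allowed to select among equilibria.

Nonlinear policies turn out to add nothing.

**Lemma 1.** *Every implementable matching $\mu$ is implemented by a linear policy $t$. For this policy, $\mu$ maximizes*

$$\mathbf V(\mu')+\sum_{h,\tau}t_{h,\tau}\,y_{h,\tau}(\mu')\tag{1}$$

*over all matchings $\mu'$.*

*Proof.* See Section 5.2. □

In particular, an implementable matching is efficient among the matchings with the same hiring numbers.

### 3.3. Main Theorems on the Reach of Anonymous Policies

Define

$$N(u)=\max\Big\{\max_{h\in H}u_h,\ \Big\lceil\tfrac12\sum_{h\in H}u_h\Big\rceil\Big\}.$$

**Theorem 2 (Exact Number of Places That Can Be Filled).** *Suppose that $u\ne0$, $|D_1|\ge\sum_hu_h$ and $|D_0|\ge\sum_h\underline\delta_h$.*

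*(i) If $\underline\delta_h>u_h$ for all $h$, then in every market and for every $n\in\{1,\dots,N(u)\}$, some linear policy implements a feasible matching that employs exactly $n$ protected doctors.*

*(ii) If $\underline\delta_h>2u_h$ for all $h$, then there is a market in which no implementable feasible matching employs more than $N(u)$ protected doctors.*

*Proof.* See Section 5.3. □

Under these hypotheses, feasible matchings that fill all $\sum_hu_h$ places exist. The loss in (ii) is therefore due entirely to the equilibrium requirement. The market in (ii) is simple. Doctors care only about salaries, each hospital assigns its staff to positions, and the graph of productive doctor–position pairs is a forest with integer weights at most $(N(u)+1)^2+1$.

**Remark 2.** Tolerating small violations does not help. Suppose that the government wants to employ $k\ge1$ protected doctors per hospital on average. Let $m\ge2$, let all floors be at least $4k$, and let doctors be plentiful. By (i), it can always succeed with at most $2k$ protected doctors at each hospital. By (ii), applied with $u_h=2k-1$, there is a market in which some hospital must receive at least $2k$. ■

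Call a hospital **integrated** if it employs at least one doctor from each group.

**Theorem 3 (Exact Number of Hospitals That Can Be Integrated).** *Let $c$ be an integer with $2\le\underline\delta_h\le\bar\delta_h\le c$ for all $h$. Suppose that $|D_0|\ge mc$ and $|D_1|\ge m(c+1)/2$.*

*(i) In every market, some linear policy implements a matching that obeys the interval constraints and has $\lceil m/2\rceil$ integrated hospitals.*

*(ii) There is a market in which every implementable matching that obeys the interval constraints has at most $\lceil m/2\rceil$ integrated hospitals.*

*Proof.* See Section 5.4. □

In the market of (ii), any anonymous policy that enforces the interval constraints leaves at least $\lfloor m/2\rfloor$ hospitals completely segregated.

## 4. CONCLUDING REMARKS

Gross substitutes allow taxes/subsidies to control the size of each workforce exactly. They give much weaker control over its composition, and Lemma 1 shows that more elaborate anonymous schedules cannot close the gap. To do better, the government needs either further restrictions on revenues or instruments that depend on more than a hospital's own hiring numbers.

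Three questions remain open. Our proof of Theorem 1 is topological and gives no efficient algorithm comparable to Yokote's L$^\natural$-convex minimization. We have not determined the guarantee for several protected groups with separate targets. Finally, we have not determined it for general quota vectors when some floors satisfy $u_h<\underline\delta_h\le2u_h$.

## 5. THE APPENDICES

### 5.1. Proof of Theorem 1

#### 5.1.1. Preliminaries

We identify sets with their characteristic vectors and use the following published results.

**Fact 1** (Intersection theorem; Murota 2003, Theorem 8.17). Let $f_1,f_2$ be M$^\natural$-concave, and let $x^*\in\operatorname{dom}f_1\cap\operatorname{dom}f_2$ maximize $f_1+f_2$. Then there is $p\in\mathbb R^K$ such that $x^*$ maximizes both $f_1(x)+p\cdot x$ and $f_2(x)-p\cdot x$.

**Fact 2** (Murota and Shioura 1999; Murota 2003, Chapter 6). M$^\natural$-concavity is preserved by adding a linear function, by summing functions of disjoint sets of variables, and by restricting to a nonempty layer $\{x:x(K)=c\}$. A linear function on the independent sets, or on the bases, of a matroid is M$^\natural$-concave. The maximizers of a valuated matroid are the bases of a matroid.

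**Fact 3** (Edmonds 1970). The convex hull of the bases of a matroid with rank function $\operatorname{rk}$ is

$$\{x\ge0: x(A)\le\operatorname{rk}(A)\text{ for all }A\subseteq K,\ x(K)=\operatorname{rk}(K)\}.$$

The intersection of two such polytopes is the convex hull of the common bases.

**Fact 4** (Knaster et al. 1929). Let $C_1,\dots,C_q$ be closed subsets of $\Delta=\{\lambda\in\mathbb R^q_+:\sum_j\lambda_j=R\}$, where $R>0$. If every $\lambda\in\Delta$ belongs to some $C_j$ with $\lambda_j>0$, then $\bigcap_jC_j\ne\emptyset$.

The first claim rests on a count of tight constraints, as do the arguments of Aharoni et al. (2019) and Igarashi and Meunier (2025). What matters here is that the elements of $K_0$ cancel from the count.

**Claim 1.** *Let $B_1,B_2$ be the base families of two matroids on $K$, with $x(K_+)=n\ge1$ for all $x\in B_1$. Suppose that $Y=B_1\cap B_2$ is nonempty and has affine dimension $\rho$. Then at most $2n+\rho-1$ elements of $K_+$ belong to some member of $Y$.*

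*Proof.* Let $\bar x$ be the average of the members of $Y$. Put

$$E=\{k:0<\bar x_k<1\},\qquad E_0=E\cap K_0,\qquad E_+=E\cap K_+.$$

The number to be bounded is

$$|E_+|+n-\bar x(E_+).\tag{2}$$

If $E=\emptyset$, this equals $n\le 2n+\rho-1$. Assume that $E\neq\emptyset$.

For $i=1,2$, call $A$ *$i$-tight* if $\bar x(A)=\operatorname{rk}_i(A)$. The $i$-tight sets include $\emptyset$ and $K$, and by submodularity they are closed under union and intersection. Partition $E$ into *$i$-blocks* by putting two elements together when no $i$-tight set separates them.

The $i$-block containing $k$ is $E\cap(A\setminus A')$, where $A$ is the smallest $i$-tight set containing $k$ and $A'$ is the largest $i$-tight subset of $A$ avoiding $k$. The numbers $\bar x(A)$ and $\bar x(A')$ are integers, as are the coordinates of $\bar x$ outside $E$. Hence each block $S$ has an integer value $\bar x(S)$, and

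$$1\le\bar x(S)\le|S|-1.$$

Since $K_+$ is $1$-tight, each $1$-block lies in $E_0$ or in $E_+$. Let $\nu_0$ and $\nu_+$ count the $1$-blocks of these two kinds, and let $\nu$ count the $2$-blocks. Then

$$\nu_0\le|E_0|-\bar x(E_0),\qquad \nu_+\le\bar x(E_+),\qquad \nu\le\bar x(E_0)+\bar x(E_+).\tag{3}$$

Suppose that $z\in\mathbb R^K$ vanishes outside $E$ and satisfies $z(S)=0$ for every $1$-block and every $2$-block $S$. Then $z(A)=0$ for every tight set $A$. By Fact 3, adding a sufficiently small multiple of $z$ to $\bar x$ gives a point of the convex hull of $Y$.

The $\nu_0+\nu_++\nu$ equations $z(S)=0$ are linearly dependent, because those of either partition sum to $z(E)=0$. Together with (3), this gives

$$\rho\ge|E|-(\nu_0+\nu_++\nu)+1\ge|E_+|-2\bar x(E_+)+1.$$

Thus (2) is at most $n+\bar x(E_+)+\rho-1\le2n+\rho-1$. □

Now assume the hypotheses of Theorem 1. By (b) and (c), $X\ne\emptyset$. For $\varepsilon\in[0,1]^K$, put

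$$f^\varepsilon(x)=f_1(x)+f_2(x)+\varepsilon\cdot x,$$

and let $Y(\varepsilon,\lambda)\subseteq X$ be the set of maximizers of $f^\varepsilon(x)+\lambda\cdot y(x)$.

**Claim 2.** *There are arbitrarily small $\varepsilon\in[0,1]^K$ such that $Y(\varepsilon,\lambda)$ has affine dimension at most $q-1$ for every $\lambda\in\mathbb R^q$.*

*Proof.* Let $x^0,\dots,x^q\in X$ be affinely independent. By (a), their images under $y$ lie in an affine space of dimension $q-1$. Fix a nonzero vector $\eta$ with $\sum_i\eta_i=0$ and $\sum_i\eta_iy(x^i)=0$.

If all the $x^i$ belong to $Y(\varepsilon,\lambda)$, then $\sum_i\eta_if^\varepsilon(x^i)=0$. Since $\sum_i\eta_ix^i\ne0$, this equation confines $\varepsilon$ to a hyperplane that does not depend on $\lambda$. There are finitely many choices of $x^0,\dots,x^q$, so it suffices to take $\varepsilon$ outside finitely many hyperplanes. □

#### 5.1.2. Construction of the multipliers

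Choose $R>0$ such that $|f^\varepsilon(x)-f^\varepsilon(x')|<R/q$ for all $x,x'\in X$ and $\varepsilon\in[0,1]^K$. Let $\Delta$ be as in Fact 4, and fix $\varepsilon$ as in Claim 2. We show that

$$y(x)\le u\quad\text{for some }\lambda\in\Delta\text{ and some }x\in Y(\varepsilon,\lambda).\tag{4}$$

Suppose that (4) fails. Define

$$C_j=\{\lambda\in\Delta: x(K_j)\ge u_j+1\text{ for some }x\in Y(\varepsilon,\lambda)\}.$$

Each $C_j$ is a finite union of polyhedra and hence closed.

To check the covering condition, take $\lambda\in\Delta$ and $x\in Y(\varepsilon,\lambda)$, and put $J=\{j:\lambda_j>0\}$. Suppose that $x(K_j)\le u_j$ for all $j\in J$. Since (4) fails, $x$ exceeds a quota outside $J$, so $\sum_{j\in J}x(K_j)\le n-1$.

Choose $j^*$ with $\lambda_{j^*}\ge R/q$. Starting from $y(x)$, set the coordinates outside $J$ to zero and add one to coordinate $j^*$. The resulting vector has sum at most $n$, and its $j$-th coordinate is at most $u_j+1$. By (c), it can be increased to a vector $z$ of the kind described in (b). Consequently, some $x'\in X$ satisfies

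$$\lambda\cdot y(x')\ge\lambda\cdot z\ge\lambda\cdot y(x)+R/q.$$

By the choice of $R$, this contradicts the optimality of $x$. Hence $\lambda\in C_j$ for some $j\in J$.

Fact 4 now gives $\lambda\in\bigcap_jC_j$. Apply Fact 1 to $f_1$ and $\tilde f_2(x)=f_2(x)+\varepsilon\cdot x+\lambda\cdot y(x)$. For the resulting $p$,

$$Y(\varepsilon,\lambda)=\arg\max_x\,(f_1(x)+p\cdot x)\ \cap\ \arg\max_x\,(\tilde f_2(x)-p\cdot x).$$

By Fact 2 and (a), Claim 1 applies to this set. Since $\lambda\in C_j$, its members together use at least $u_j+1$ elements of $K_j$, for each $j$. Claims 1 and 2 yield

$$\sum_{j=1}^q(u_j+1)\le2n+(q-1)-1.$$

That is, $\sum_ju_j\le2n-2$, contrary to (c). This proves (4).

Finally, let $\varepsilon\to0$ through vectors given by Claim 2. Since $X$ is finite and $\Delta$ is compact, there is a subsequence along which the point $x$ in (4) is constant and $\lambda$ converges. Passing to the limit in the optimality inequalities proves the theorem. □

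### 5.2. Proof of Lemma 1

The next claim is a real-valued variant of Yokote's (2020) Theorem 1 for equality constraints. Like that theorem, it follows from Fact 1.

**Claim 3.** *Let $f$ be M$^\natural$-concave and let $A_1,\dots,A_r$ partition $K$. Suppose that $x^*\in\operatorname{dom}f$ maximizes $f$ on*

$$Z=\{x\in\mathbb Z^K:x(A_j)=x^*(A_j)\text{ for all }j\}.$$

*Then, for some $t\in\mathbb R^r$, $x^*$ maximizes $f(x)+\sum_jt_jx(A_j)$ on $\mathbb Z^K$.*

*Proof.* The function that is $0$ on $Z$ and $-\infty$ elsewhere is M$^\natural$-concave, because the required exchange can be made within one part $A_j$. By Fact 1, there is $p$ such that $x^*$ maximizes $f(x)+p\cdot x$ on $\mathbb Z^K$ and minimizes $p\cdot x$ on $Z$. If $k,\ell\in A_j$, then $x^*\pm(\mathbb 1^k-\mathbb 1^\ell)\in Z$, so $p_k=p_\ell$. Let $t_j$ be this common value. □

Let $(\mu,s,T)$ be a competitive equilibrium. The set $\mu(h)$ maximizes the M$^\natural$-concave function $v_h(A)-\sum_{d\in A}s_{(d,h)}$ among the sets with the same numbers of doctors from each group. Claim 3, with the partition $D_0,D_1$, gives rates $t_{h,0},t_{h,1}$ under which $\mu(h)$ is optimal among all sets. The doctors' problems are unchanged, so $t$ implements $\mu$.

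For any matching $\mu'$, the agents' payoffs under $(s,t)$ sum to (1), because the salaries cancel. Every agent's payoff is maximized at $\mu$, and therefore so is the sum. □

### 5.3. Proof of Theorem 2

#### 5.3.1. Proof of (i)

Put $C=\sum_h\underline\delta_h$ and $K=D\times H$. Let $K_0=D_0\times H$, and let $K_h=D_1\times\{h\}$ for $h\in H$. We define three functions, each equal to $-\infty$ outside the stated subset of $\{0,1\}^K$.

- On the vectors in which each doctor has at most one hospital, let $f_0(x)=\sum_{d,h}(v_d(h)-v_d(h_0))x_{(d,h)}$.
- Let $f_1$ be the restriction of $f_0$ to the vectors with $x(K_+)=n$ and $x(K_0)=C-n$.
- On the vectors in which each $h$ has exactly $\underline\delta_h$ doctors, let $f_2(x)=\sum_hv_h(\{d:x_{(d,h)}=1\})$.

The domains are nonempty by the assumptions on $|D_0|$ and $|D_1|$. By Fact 2, $f_0$ is M$^\natural$-concave. The functions $f_1$ and $f_2$ are sums, over disjoint sets of variables, of layers of M$^\natural$-concave functions. They are therefore valuated matroids. Their common domain $X$ consists of the matchings that meet every floor exactly and employ $n$ protected doctors.

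If $\sum_hu_h\ge2n-1$, put $u'=u$. Otherwise $n\le N(u)$ implies that $n\le u_g$ for some $g$, and we obtain $u'$ by replacing $u_g$ with $2n-1$.

In both cases, a vector $z\in\mathbb Z_+^H$ with sum $n$ and $z_h\le u'_h+1$ for all $h$ satisfies $z_h\le\underline\delta_h$ for all $h$. Filling the remaining jobs with ordinary doctors shows that $z\in y(X)$. Thus Theorem 1 applies with $u'$ and gives $\lambda$ and $x^*$. The corresponding matching $\mu$ is feasible, since in the second case $y_{g,1}(\mu)\le n\le u_g$.

It remains to find salaries and rates. By Fact 1, there is $p\in\mathbb R^K$ such that $x^*$ maximizes both

$$f_1(x)+p\cdot x\qquad\text{and}\qquad f_2(x)+\lambda\cdot y(x)-p\cdot x.$$

Apply Claim 3 to $f_0(x)+p\cdot x$ with the partition $K_0,K_+$. We obtain numbers $\gamma_0,\gamma_1$ such that $x^*$ maximizes $f_0(x)+s\cdot x$, where

$$s_{(d,h)}=p_{(d,h)}+\gamma_\tau\qquad(d\in D_\tau).$$

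This says that every doctor chooses optimally at the salaries $s$.

For each $h$, the set $\mu(h)$ maximizes

$$v_h(A)+\lambda_h|A\cap D_1|-\sum_{d\in A}p_{(d,h)}$$

subject to $|A|=\underline\delta_h$. By Claim 3, it is an unconstrained maximizer after a suitable term $\beta_h|A|$ is added. Set

$$t_{h,0}=\beta_h+\gamma_0,\qquad t_{h,1}=\beta_h+\gamma_1+\lambda_h.$$

Then $(\mu,s,t)$ is a competitive equilibrium. □

#### 5.3.2. Sketch of the proof of (ii)

The market has $N(u)+1$ productive protected doctors. One of them, $d^*$, is productive everywhere. Each of the others is productive at one or two hospitals, and exactly $u_h$ of them are productive at $h$. We connect these doctors by long alternating paths, in the spirit of the cycle in Drisko's extremal example. The paths ensure that the hospital which gives $d^*$ a position also attracts all $u_h$ of the others and so exceeds its quota.

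#### 5.3.3. Preliminaries for the proof of (ii)

An **assignment market** is specified by a set of positions for each hospital and a bipartite graph between doctors and positions, with positive integer edge weights $w$. An **assignment** is a set of disjoint edges. We put $v_d\equiv0$, and let $v_h(A)$ be the largest weight of an assignment of doctors in $A$ to positions of $h$. Such functions are monotone and satisfy the gross substitutes condition (Lehmann et al. 2006).

An assignment $\alpha$ is **consistent** with $\mu$ if each assigned doctor $d$ holds a position of $\mu(d)$. Thus $\mathbf V(\mu)$ is the largest weight $w(\alpha)$ of a consistent assignment. A doctor who is employed but unassigned is **idle**.

**Claim 4.** *There are $e,r\in\mathbb Z_+^H$ and $\pi:H\to H$, with $\pi(h)\ne h$ whenever $r_h>0$, such that*

$$u_h=e_h+r_h+\sum_{g:\pi(g)=h}r_g\quad\text{for all }h,\qquad\sum_h(e_h+r_h)=N(u).\tag{5}$$

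*Proof.* Call a nonnegative integer vector *balanced* if its sum is an even number $2S$ and no entry exceeds $S$. Put $U=\sum_hu_h$. Let $e$ equal $2N(u)-U$ at one hospital with the largest quota, and zero elsewhere.

The vector $u'=u-e$ is balanced with $S=U-N(u)$. Indeed, if $N(u)=\max_hu_h$, the largest entry is reduced to the sum of the others. Otherwise every entry is at most $\lfloor U/2\rfloor$, and $e$ only corrects the parity.

We show that every balanced $u'$ can be written as $u'_h=r_h+\sum_{g:\pi(g)=h}r_g$, with $\pi(h)\ne h$ whenever $r_h>0$. Summing over $h$ then gives $\sum_hr_h=S$, and (5) follows. We use induction on the number of positive entries. Unspecified values of $r$ are zero.

The zero vector is trivial, and a balanced vector cannot have exactly one positive entry. If there are two, at $h_1$ and $h_2$, take $\pi(h_1)=h_2$ and $r_{h_1}=S$. If there are three, take $\pi(h_i)=h_{i+1}$ and $r_{h_i}=S-u'_{h_{i+2}}$, with indices modulo three.

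If there are at least four, let $h$ have a smallest positive entry and let $g\ne h$ have a largest. Subtract $u'_h$ from both entries. We have $u'_g-u'_h\le S-u'_h$, and every other positive entry $u'_i$ satisfies $2u'_i+2u'_h\le2S$. The new vector is therefore balanced. Its representation has $r_h=0$, because its entry at $h$ is zero. Reset $\pi(h)=g$ and $r_h=u'_h$. □

#### 5.3.4. Proof of (ii)

Write $N=N(u)\ge1$. If $N=\sum_hu_h$, there is nothing to prove. We may therefore assume that $|D_1|\ge N+1$. Take $e,r,\pi$ from Claim 4, and put $\kappa=N+1$ and $M=\kappa^2$. For all $h$,

$$r_h<\kappa<M,\qquad r_h(\kappa+1)<M.\tag{6}$$

**The market.** For each hospital $h$, writing $r=r_h$, create a separate path, called *leg $h$*:

$$P_0^h-b_1^h-Q_1^h-a_1^h-P_1^h-b_2^h-Q_2^h-a_2^h-P_2^h-\cdots-b_r^h-Q_r^h-a_r^h-P_r^h.$$

The $a_i^h$ are protected doctors and the $b_i^h$ are ordinary doctors. The $P_i^h$ are positions of $h$, and the $Q_i^h$ are positions of $\pi(h)$. The edges $a_i^hQ_i^h$ have weight $M+1$, and all other edges of the leg have weight $M$. If $r=0$, the leg is the single position $P_0^h$.

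Add a protected doctor $d^*$, joined to every $P_0^h$ by an edge of weight $\kappa$. For each $h$, also add $e_h$ protected doctors, each joined only to a position of her own at $h$, with weight $M$. By (5), we have used $N+1$ protected doctors and at most $N\le|D_0|$ ordinary doctors. The remaining doctors have no edges.

The *inward* assignment of a leg gives each of its doctors the position on her left, and the *outward* assignment gives her the position on her right. The outward assignment is the only one that covers all doctors of leg $h$ and leaves $P_0^h$ free.

**Reduction to net weights.** Suppose that $\mu$ is feasible and implementable and employs at least $N+1$ protected doctors. Take $t$ from Lemma 1, and let $\alpha$ be a consistent assignment of maximum weight. The pair $(\mu,\alpha)$ maximizes assignment weight plus transfers over all consistent pairs.

Put $\theta_\tau=\max\{0,\max_ht_{h,\tau}\}$. An unassigned doctor can be moved to any hospital, or to $h_0$, without affecting the assignment. Hence each unassigned doctor of group $\tau$ contributes exactly $\theta_\tau$. In particular,

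$$\text{if $h$ has an idle doctor of group $\tau$, then }t_{h,\tau}=\theta_\tau.\tag{7}$$

Hospital $h$ employs at least $\underline\delta_h-u_h>u_h$ ordinary doctors. Only $r_h+\sum_{g:\pi(g)=h}r_g\le u_h$ of its positions are adjacent to ordinary doctors. By (7), $t_{h,0}=\theta_0$ for every $h$.

Put $\sigma_h=\theta_1-t_{h,1}\ge0$. Define the *net weight* of an edge to be its weight minus $\sigma_h$ if it joins a protected doctor to a position of $h$, and its weight otherwise. For any assignment, the best consistent matching yields its net weight plus the constant $\theta_0|D_0|+\theta_1|D_1|$. Therefore $\alpha$ has maximum net weight among all assignments.

**Step 1: $d^*$ is assigned.** Otherwise at most $N$ protected doctors are assigned, so some hospital $g$ has an idle protected doctor. By (7), $\sigma_g=0$. The net weight of $\alpha$ on leg $g$ is at most $r_g(2M+1)$. The outward assignment together with the edge $d^*P_0^g$ has net weight $2r_gM+\kappa$, which is larger by (6). This is a contradiction.

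From now on, let $P_0^h$ be the position of $d^*$. Her edge has nonnegative net weight, so $\sigma_h\le\kappa$.

**Step 2: all protected doctors of leg $h$ work at $h$.** If some doctor of leg $h$ were unassigned, the leg would contribute at most $r_h(2M+1)-M$. The outward assignment is compatible with $d^*P_0^h$ and contributes at least $r_h(2M-\kappa)$, which is larger by (6). Thus all doctors of the leg are assigned. Since $d^*$ holds $P_0^h$, they are assigned outward, and the $r_h$ doctors $a_i^h$ work at $h$.

The $e_h$ doctors with positions of their own at $h$ are also assigned, because $M-\sigma_h>0$.

**Step 3: if $\pi(g)=h$ and $r_g>0$, all protected doctors of leg $g$ work at $h$.** Here $g\ne h$, so $\alpha$ restricts to an assignment of maximum net weight on leg $g$. Both edges of $b_i^g$ have net weight $M$. Doctor $a_i^g$ has net weight $M-\sigma_g$ at $g$ and $M+1-\sigma_h>0$ at $h$.

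Suppose that $\sigma_g\le\sigma_h-1$. Then the outward assignment gives every doctor of leg $g$ her largest net weight, so switching to it loses nothing. After the switch, moving $d^*$ to $P_0^g$ gains $\sigma_h-\sigma_g\ge1$, a contradiction.

Hence $M+1-\sigma_h>M-\sigma_g$. The inward assignment now gives every doctor of the leg her largest net weight, so $\alpha$ must do the same. For $a_i^g$, this requires the position $Q_i^g$, which belongs to $h$.

By Steps 1–3 and (5),

$$y_{h,1}(\mu)\ge1+e_h+r_h+\sum_{g:\pi(g)=h}r_g=u_h+1.$$

This contradicts feasibility. □

### 5.4. Proof of Theorem 3

#### 5.4.1. Proof of (i)

Apply Theorem 2(i) with $u_h=1$ for all $h$ and $n=\lceil m/2\rceil$. Then $\lceil m/2\rceil$ hospitals employ exactly one protected doctor each. Their floors are at least two, so they are integrated. □

#### 5.4.2. Proof of (ii)

We construct an assignment market. Form $\lfloor m/2\rfloor$ disjoint pairs of hospitals. For each pair $(g,h)$, create a separate path

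$$a_1-P_1-b_1-Q_1-a_2-P_2-b_2-Q_2-\cdots-a_c-P_c-b_c-Q_c-a_{c+1}.$$

The $a_i$ are protected and the $b_i$ are ordinary. The $P_i$ are positions of $g$, and the $Q_i$ are positions of $h$. There are enough doctors by assumption. With $W_i=c^2\,4^{c-i}$, set

$$w(a_iP_i)=W_i+i,\qquad w(b_iP_i)=w(b_iQ_i)=2W_i,\qquad w(a_{i+1}Q_i)=W_i.$$

We refer to the term $i$ in the first weight as a *bonus*.

*Segment $i$* of an assignment consists of its edges at $P_i$ and $Q_i$. It is *positive* if it equals $\{a_iP_i,b_iQ_i\}$ and *negative* if it equals $\{b_iP_i,a_{i+1}Q_i\}$. In either case it is *complete*. Without its bonus, a complete segment weighs $3W_i$, and any other segment weighs at most $2W_i$. Moreover,

$$\sum_{j>i}3W_j=W_i-c^2,\qquad\sum_{j=1}^cj<c^2.$$

Comparing two assignments at the first incomplete segment therefore gives the following property.

(P) On one path, an assignment whose first $j$ segments are all complete weighs strictly more than an assignment whose first $j$ segments are not all complete.

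Let $\mu$ be implementable and obey the interval constraints. Write $y=(y_{h,\tau}(\mu))_{h,\tau}$. Take $t$ from Lemma 1, and let $\alpha$ be a consistent assignment of maximum weight.

Let $z$ be any array of nonnegative integer hiring numbers with the same group totals as $y$. Let $\alpha'$ be an assignment whose numbers of assigned doctors, by hospital and group, are at most $z$. Adding idle doctors extends $\alpha'$ to a matching with hiring numbers $z$. By Lemma 1,

$$w(\alpha')+t\cdot z\le w(\alpha)+t\cdot y.\tag{8}$$

Suppose that both hospitals of a pair $(g,h)$ are integrated. Put

$$k=\min\{y_{g,1},y_{h,0}\}\ge1,\qquad\ell=\min\{y_{g,0},y_{h,1}\}\ge1.$$

Then $k+\ell\le|\mu(g)|\le c$. On the path of this pair, we may replace $\alpha$ by $k$ positive segments followed by $\ell$ negative segments, without exceeding $y$. By (8) with $z=y$, and by (P), the first $k+\ell$ segments of $\alpha$ are complete.

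The hiring numbers allow at most $k$ positive and at most $\ell$ negative segments. A negative segment cannot be followed immediately by a positive one, since the two would use the same doctor. Hence segments $1,\dots,k$ of $\alpha$ are positive and segments $k+1,\dots,k+\ell$ are negative. In particular, $a_{k+1}$ is unassigned.

Let $\xi$ be the array with $\xi_{g,1}=\xi_{h,0}=1$, $\xi_{g,0}=\xi_{h,1}=-1$, and zeros elsewhere. Using $a_{k+1}$, we can modify $\alpha$ in either of two ways.

- Make segment $k+1$ positive. The weight rises by $k+1$, and the assigned numbers are at most $y+\xi$.
- Make segment $k$ negative. The weight falls by $k$, and the assigned numbers are at most $y-\xi$.

Applying (8) to the two modifications gives

$$k+1+t\cdot\xi\le0,\qquad-k-t\cdot\xi\le0.$$

Their sum is $1\le0$, a contradiction. Each pair therefore contains at most one integrated hospital, and at most $\lceil m/2\rceil$ hospitals are integrated. □

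## References

Aharoni, R., Holzman, R., Jiang, Z., 2019. Rainbow fractional matchings. *Combinatorica* 39, 1191–1202.

Berger, E., McGinnis, D., 2025. A common generalization to strengthenings of Drisko's theorem for intersections of two matroids. arXiv:2511.03135.

Briggs, J., Kim, M., 2019. Choice functions in the intersection of matroids. arXiv:1905.00043.

Drisko, A.A., 1998. Transversals in row-Latin rectangles. *Journal of Combinatorial Theory, Series A* 84, 181–195.

Edmonds, J., 1970. Submodular functions, matroids, and certain polyhedra, in: *Combinatorial Structures and Their Applications*, Gordon and Breach, pp. 69–87.

Fujishige, S., Yang, Z., 2003. A note on Kelso and Crawford's gross substitutes condition. *Mathematics of Operations Research* 28, 463–469.

Igarashi, A., Meunier, F., 2025. Fair and efficient allocation of indivisible items under category constraints. arXiv:2503.20260.

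Jalota, D., Ostrovsky, M., Pavone, M., 2022. Matching with transfers under distributional constraints. arXiv:2202.05232.

Kelso, A., Crawford, V., 1982. Job matching, coalition formation, and gross substitutes. *Econometrica* 50, 1483–1504.

Knaster, B., Kuratowski, C., Mazurkiewicz, S., 1929. Ein Beweis des Fixpunktsatzes für $n$-dimensionale Simplexe. *Fundamenta Mathematicae* 14, 132–137.

Kojima, F., Sun, N., Yu, N.N., 2019. Job matching under constraints. Working paper, July 29, 2019.

Kojima, F., Sun, N., Yu, N.N., 2020. Job matching under constraints. *American Economic Review* 110, 2935–2947.

Kojima, F., Sun, N., Yu, N.N., 2024. Job matching with subsidy and taxation. *Review of Economic Studies* 91, 372–402.

Kotlar, D., Ziv, R., 2015. Rainbow sets in the intersection of two matroids: A generalization of results of Drisko and Chappell. *Discrete Mathematics* 338, 695–697. arXiv:1407.7321.

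Lehmann, B., Lehmann, D., Nisan, N., 2006. Combinatorial auctions with decreasing marginal utilities. *Games and Economic Behavior* 55, 270–296.

Murota, K., 2003. *Discrete Convex Analysis*. Society for Industrial and Applied Mathematics.

Murota, K., Shioura, A., 1999. M-convex function on generalized polymatroid. *Mathematics of Operations Research* 24, 95–105.

Peysakhovich, A., Kroer, C., Usunier, N., 2022. Implementing fairness constraints in markets using taxes and subsidies. arXiv:2210.02586.

Yokote, K., 2020. On optimal taxes and subsidies: A discrete saddle-point theorem with application to job matching under constraints. *Journal of Mechanism and Institution Design* 5, 37–77.
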